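# Class-Wise Filtering for Few-Round Learning of Margin-Separated Classes under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many algorithms for learning with noisy labels see their data only through estimated centroids, and choose each new centroid after seeing the earlier ones. We study how many such sequential rounds are needed. Suppose that the inputs lie in the unit ball of $\mathbb R^d$, that every two of the $C$ classes are linearly separated with margin $\gamma$, and that the label flip matrix is known and invertible. For two classes and polynomial resources, the best earlier bound known to us is about $\gamma^{-2/3}$ rounds, even without noise. We show that the exponent can be made arbitrarily small. For every fixed $\kappa>0$, our "Class-Wise Filtering" (CWF) algorithm reaches clean error $\varepsilon$ in $O(\gamma^{-\kappa}\ln^3(d+1)\ln(C/\varepsilon))$ rounds. Its sample size and work are polynomial in $d$, $C$, $1/\gamma$, $1/\varepsilon$ and the size of the inverse flip matrix, with a degree that depends on $\kappa$. With quasi-polynomial sample size and work, polylogarithmically many rounds suffice. The input distribution is otherwise arbitrary, and the output classifier is nonlinear. The round bounds carry over to locally private learning and, up to polylogarithmic factors, to parallel time.

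**Index Terms**—Label noise, Centroid estimation, Adaptivity, Parallel learning, Statistical queries.

## 1 Introduction

A useful way to combat label noise is to let the labels enter a learning algorithm only through averages, whose bias can then be corrected. Centroid estimation follows this principle [1], [2], [3], [4]. It splits the loss into a label-independent term and a term governed by the data centroid, and it estimates that centroid from the corrupted sample. In Class-Wise Denoising (CWD), Gong et al. [1] do so with two virtual auxiliary sets, each of which modifies one class and leaves the other alone.

This literature concentrates on the accuracy of a single estimate. A complete training procedure computes many averages, because every iteration of its solver averages a new function over the data. We call a batch of averages that can be computed simultaneously a *round*. Rounds cannot be saved by adding processors, and in distributed learning each one requires a new exchange with the data holders. For classes separated with margin $\gamma$, earlier approaches fall into three groups.

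The first group uses iterative optimization. The Perceptron has a noise-tolerant implementation with $O(\gamma^{-2})$ rounds [5], [6]. Long and Servedio [7] obtained parallel time about $\gamma^{-1}$ by acceleration. The method of Carmon et al. [8], applied to the logistic loss, takes about $\gamma^{-2/3}$ second-order steps.

The second group uses boosting [9]. The margin supplies weak classifiers with edge of order $\gamma$, which leads to about $\gamma^{-2}$ stages. Black-box boosting is known to resist parallelization [7], [10].

The third group moves the sequential work elsewhere. For two classes, one round of access to the labels suffices if unlabeled data can be examined freely [11], [12]. Without such access, Dagan and Feldman [13] proved that one round requires $\exp(\gamma^{-\Omega(1)})$ resources. They asked whether a small number of rounds can suffice. Long and Servedio [7], following Freund [9], asked for polylogarithmic parallel time with polynomially many processors.

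This paper proposes "Class-Wise Filtering" (CWF), which applies the class-wise idea of [1] to these questions. The obstacle to fast learning is a small set of examples that lie far from the unknown boundary and dominate the averages. CWF exposes them by comparing the two classes through centroids of degree $2k$. It trims one class while holding the other fixed, and it also does the reverse. Since only one class changes, the comparison is monotone, and the excess can be removed in all directions together. The outcome is a weak classifier with edge roughly $\gamma^{O(1/k)}$, found in few rounds.

Several ingredients have precedents. Outlier removal was used for noisy halfspaces in [6]. Spectral filtering comes from robust statistics [14], where matrix exponentials and matrix powers reduce the number of iterations [15], [16], [17]. Goel et al. [18] filter one distribution until its low-degree moments are dominated by those of a reference distribution. Polynomials of degree logarithmic in $1/\gamma$ appear in margin-based learning in [19]. The new step here is to use each class as the reference for the other, and to show that this drives down the moments of the unknown separator.

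The contributions are as follows.

1. Under pairwise margin $\gamma$ and a known invertible flip matrix, CWF learns in $\gamma^{-4/k}$ rounds, up to factors polynomial in $k$ and in logarithms. This holds for every integer $k\ge1$, at a cost of $((d+1)/\gamma)^{O(k)}$ times a polynomial in the other parameters (Theorem 4).
2. The same trade-off holds for parallel time, statistical queries and local privacy (Corollary 1). Polylogarithmic parallel time is obtained with quasi-polynomial work. We do not obtain it with polynomial work.
3. For two classes with margin $\gamma$ and unknown instance-dependent flip rates at most $\bar\eta<1/2$, the same dependence on $\gamma$ gives error $\bar\eta+\varepsilon$ on the noisy labels. Here the number of rounds is polynomial in $1/\varepsilon$ (Theorem 5).

## 2 Centroid Estimation under Noisy Labels

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,C\}$, with $\|X\|\le1$ and $C\ge2$. Write $\bar{\mathbf x}=(\mathbf x,1)/\sqrt2$. We use $\preceq$ for the positive semidefinite order and $1_B$ for the indicator of a set $B$.

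**Assumption 1 (Pairwise margin).** A number $\gamma\in(0,1/2]$ is given. For every two classes $c<j$, there is an unknown $\mathbf w\in\mathbb R^{d+1}$ with $\|\mathbf w\|\le1$ such that, almost surely, $\langle\mathbf w,\bar X\rangle\ge\gamma$ when $Y=c$ and $\langle\mathbf w,\bar X\rangle\le-\gamma$ when $Y=j$.

This holds whenever the convex hulls of the classes are at distance at least $4\gamma$ from each other. The separators need not come from a single multi-class linear model.

**Assumption 2 (Label noise).** The learner observes independent copies of $(X,\widetilde Y)$, where $\mathbb P(\widetilde Y=j\mid Y=i,X)=\eta_{ij}$. The flip matrix $\boldsymbol\eta$ is known and invertible. We put $\Gamma=\max_{i,j}|(\boldsymbol\eta^{-1})_{ij}|$.

Let $\Phi$ map inputs into the unit ball of a Euclidean space. Matrix-valued maps are allowed, with the Frobenius norm. The *centroid* of class $c$ under $\Phi$ is

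$$\mu_c(\Phi)=\mathbb E\big[1_{\{Y=c\}}\Phi(X)\big].$$

In one *round with tolerance $\tau$*, the learner submits a finite list of pairs $(c,\Phi)$ and receives each centroid with an arbitrary error of norm at most $\tau$. It has no other access to the data, labeled or unlabeled. This is the statistical query model [5] with batched queries. Estimates of symmetric matrices are always symmetrized, which does not increase their error.

A round is implemented by the usual unbiased correction [20], [21]:

$$\hat\mu_c(\Phi)=\frac1n\sum_{i=1}^n(\boldsymbol\eta^{-1})_{\tilde y_i,c}\,\Phi(\mathbf x_i).\tag{1}$$

**Lemma 1.** *For fixed $(c,\Phi)$, with probability at least $1-\delta$,*
$$\|\hat\mu_c(\Phi)-\mu_c(\Phi)\|\le\Gamma\big(1+\sqrt{2\ln(1/\delta)}\big)/\sqrt n.$$

*Proof.* The estimator is unbiased because $\sum_j\eta_{ij}(\boldsymbol\eta^{-1})_{jc}=1_{\{i=c\}}$. Each summand has norm at most $\Gamma$, so the expected error is at most $\Gamma/\sqrt n$. Replacing one example changes the error by at most $2\Gamma/n$. McDiarmid's inequality completes the proof. ∎

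Until Section 5 we consider two labels $y=\pm1$. Their centroids under a measure $\pi$ of total mass at most one are $\int1_{\{y=\sigma\}}\Phi\,d\pi$ for $\sigma=\pm1$. Reweighting the examples costs no extra rounds.

**Lemma 2.** *Let $\omega(\mathbf x,y)\in[0,1]$ be known, with $z=\int\omega\,d\pi\ge z_0>0$. A round for the distribution $\omega\pi/z$ with tolerance $\tau_0\le1$ can be simulated by one round for $\pi$ with tolerance $\tau=z_0\tau_0/6$.*

*Proof.* The required centroid is $\mathbf u/z$, where $\mathbf u$ is the centroid of class $\sigma$ under the map $\omega(\cdot,\sigma)\Phi$. Note that $\|\mathbf u\|\le z$. One round gives $\hat{\mathbf u}$ within $\tau$ of $\mathbf u$ and $\hat z$ within $2\tau$ of $z$. Then $\hat z\ge z_0/2$, and $\|\hat{\mathbf u}/\hat z-\mathbf u/z\|\le3\tau/\hat z\le\tau_0$. ∎

## 3 The Proposed Class-Wise Filter

Let $\nu$ be a distribution of $(\mathbf x,y)$. Suppose that, for some unknown $s(\mathbf x)=\langle\mathbf w,\bar{\mathbf x}\rangle$ with $\|\mathbf w\|\le1$ and some known $b\in(0,1]$, almost surely

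$$\gamma\le|s(\mathbf x)|\le1,\qquad\mathbb E_\nu[\,y\operatorname{sgn}s(\mathbf x)\mid\mathbf x\,]\ge b.\tag{2}$$

The main theorem uses $b=1$. Smaller values are needed only in Section 6.2. The *edge* of a function $h$ with values in $[-1,1]$ is $\mathbb E_\nu[yh(\mathbf x)]$. Our aim is to find a function with a large edge.

Fix an integer $k\ge1$. Let $\phi(\mathbf x)=\bar{\mathbf x}^{\otimes k}\in\mathbb R^D$, where $D=(d+1)^k$, so that $\|\phi\|\le1$. For a set $B$ of inputs, consider the centroids

$$A_\sigma(B)=\mathbb E_\nu\big[1_{\{y=\sigma\}}1_B(\mathbf x)\,\phi(\mathbf x)\phi(\mathbf x)^\top\big],\qquad\sigma=\pm1.$$

We write $\hat A_\sigma(B)$ for an estimate with tolerance $\tau_0$. The parameters are listed in Table 1.

**TABLE 1: Parameters of CWF.**

| Parameter | Value | Role |
|---|---|---|
| $\beta$ | $b\,\gamma^{1/(2k)}$ | Progress per phase |
| $L$ | $\lfloor(k+1)^2\ln(1/\gamma)/\beta\rfloor+1$ | Number of phases |
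| $J$ | $\lceil8\ln(D)/\beta\rceil$ | Steps per phase |
| $\rho$ | $1/(12LJ)$ | Inverse trimming threshold |
| $\alpha$ | $\beta\rho/64$ | Guaranteed edge |
| $\lambda$ | $2^{-k-5}\beta\gamma^{2k}$ | Regularization |
| $\tau_0$ | $\alpha\lambda$ | Tolerance |

A phase starts from a set $B$ and runs one filter for each class. The filter for class $\sigma$ works on a virtual data set, in which class $\sigma$ is restricted to a shrinking set $B_t$ while class $-\sigma$ stays on all of $B$. It starts with

$$B_0=B,\qquad G=\hat A_{-\sigma}(B)+\lambda I.\tag{3}$$

For $t=0,\dots,J-1$, it computes

$$K_t=\hat A_\sigma(B_t)+\big(2(J-t)+1\big)\tau_0I,\qquad
\ell_t(\mathbf x)=\frac{\phi(\mathbf x)^\top(G^{-1}K_t)^tG^{-1}\phi(\mathbf x)}{\operatorname{tr}\big((G^{-1}K_t)^t\big)},\tag{4}$$

$$h_t=\sigma1_B\min\{1,\rho\ell_t\},\qquad B_{t+1}=\{\mathbf x\in B_t:\rho\ell_t(\mathbf x)\le1\}.\tag{5}$$

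The score $\ell_t$ emphasizes directions in which class $\sigma$ outweighs the other class. Each $h_t$ is recorded as a candidate classifier. The multiple of $I$ in (4) keeps the matrices $K_t$ decreasing despite estimation errors.

**Algorithm 1** Class-wise filtering for two classes.

1. Let $B$ be the whole input space.
2. Repeat $L$ times:
   - Run (3)–(5) from $B$, for $\sigma=+1$ and $\sigma=-1$ in parallel.
   - Replace $B$ by the intersection of the two resulting sets $B_J$.
3. Estimate the edges of all $2LJ$ candidates, and output the one with the largest estimate.

The matrices $G$ and $K_0$ are obtained in the same round. Algorithm 1 therefore uses $LJ+1$ rounds.

## 4 Theoretical Analyses

Section 4.1 shows that a filter either produces a good candidate or removes the excess of its class while discarding little mass. Section 4.2 shows that the second outcome cannot persist for $L$ phases. Section 4.3 converts the resulting edge into a small error. In the first two subsections, expectations are taken under $\nu$.

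### 4.1 Effect of One Filter

We use a known trace inequality (see [16]) and include its proof.

**Lemma 3.** *If $0\preceq N\preceq M$ and $t\ge0$ is an integer, then $\operatorname{tr}(N^{t+1})\le\operatorname{tr}(M^tN)$.*

*Proof.* The case $t=0$ is an equality. For $t\ge1$, let $\mathbf v_i$ be an orthonormal eigenbasis of $N$ with eigenvalues $\theta_i$. By Jensen's inequality, $\mathbf v_i^\top M^t\mathbf v_i\ge(\mathbf v_i^\top M\mathbf v_i)^t\ge\theta_i^t$. Multiply by $\theta_i$ and sum over $i$. ∎

**Theorem 1.** *The filter (3)–(5) is well defined, and its candidates take values in $[-1,1]$. If all of them have edge at most $2\alpha$, then $\nu(B\setminus B_J)\le3\rho J$ and*

$$A_\sigma(B_J)\preceq(1+\beta/4)\big(A_{-\sigma}(B)+2\lambda I\big).\tag{6}$$

*Proof.* Every matrix estimate has error at most $\tau_0\le\lambda/2$ in operator norm. Hence

$$A_{-\sigma}(B)+\tfrac\lambda2I\preceq G\preceq A_{-\sigma}(B)+2\lambda I.\tag{7}$$

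For the analysis, define $K_J=A_\sigma(B_J)$. Since $B_{t+1}\subseteq B_t$, for $0\le t<J$ we have

$$K_{t+1}\preceq A_\sigma(B_{t+1})+2(J-t)\tau_0I\preceq A_\sigma(B_t)+2(J-t)\tau_0I\preceq K_t.\tag{8}$$

Thus $G,K_0,\dots,K_{J-1}$ are positive definite. Put $M_t=G^{-1/2}K_tG^{-1/2}$, and for $t<J$ put $U_t=M_t^t/\operatorname{tr}(M_t^t)$. Then $0\preceq M_{t+1}\preceq M_t$, and $U_t$ is positive semidefinite with trace one. Moreover,

$$\ell_t=\phi^\top G^{-1/2}U_tG^{-1/2}\phi\ge0.$$

This proves the first assertion.

*Discarded mass.* By (7),

$$\mathbb E\big[1_{\{y=-\sigma\}}1_B\ell_t\big]=\operatorname{tr}\big(U_tG^{-1/2}A_{-\sigma}(B)G^{-1/2}\big)\le1.$$

It follows that $\mathbb E[1_{\{y=-\sigma\}}|h_t|]\le\rho$. The edge of $h_t$ equals $\mathbb E[1_{\{y=\sigma\}}|h_t|]-\mathbb E[1_{\{y=-\sigma\}}|h_t|]$ and is at most $2\alpha$. Therefore

$$\mathbb E\big[1_{\{y=\sigma\}}|h_t|\big]\le\rho+2\alpha.\tag{9}$$

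On $B_t\setminus B_{t+1}$ we have $|h_t|=1$. So this set has mass at most $2\rho+2\alpha\le3\rho$. Summing over $t$ gives $\nu(B\setminus B_J)\le3\rho J$.

*Domination.* On $B_{t+1}$ we have $|h_t|=\rho\ell_t$. By (7), (8) and (9),

$$\begin{aligned}
\operatorname{tr}(U_tM_{t+1})&\le\mathbb E\big[1_{\{y=\sigma\}}1_{B_{t+1}}\ell_t\big]+2J\tau_0\operatorname{tr}(U_tG^{-1})\\
&\le1+\frac{2\alpha}\rho+\frac{4J\tau_0}\lambda
=1+\frac\beta{32}+\frac\beta{192L}\le1+\frac\beta{16}.
\end{aligned}$$

Lemma 3 now gives

$$\operatorname{tr}(M_{t+1}^{t+1})\le\operatorname{tr}(M_t^tM_{t+1})\le(1+\beta/16)\operatorname{tr}(M_t^t).$$

Since $\operatorname{tr}(M_0^0)=D$, we obtain $\operatorname{tr}(M_J^J)\le(1+\beta/16)^JD$. The largest eigenvalue of $M_J$ is therefore at most

$$(1+\beta/16)D^{1/J}\le e^{3\beta/16}\le1+\beta/4,$$

where the last step uses $\beta\le1$. Hence $A_\sigma(B_J)\preceq(1+\beta/4)G$, and (6) follows from (7). ∎

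The proof depends on treating the classes separately. If both classes were trimmed at every step, then $G$ would shrink together with $K_t$, and the relation $M_{t+1}\preceq M_t$ could fail.

### 4.2 Guaranteed Edge

We measure progress by the moments of the unknown score $s$:

$$m_i(B)=\mathbb E\big[1_B|s|^i\big],\qquad\Psi(B)=\prod_{l=0}^km_{2l}(B).$$

These quantities appear only in the analysis.

**Lemma 4.** *Assume (2). Let $\nu(B)\ge1/2$, and let $B'\subseteq B$ satisfy*

$$A_\sigma(B')\preceq(1+\beta/4)\big(A_{-\sigma}(B)+2\lambda I\big)\quad\text{for both }\sigma=\pm1.\tag{10}$$

*Then $\Psi(B')\le e^{-\beta}\Psi(B)$.*

*Proof.* Write $m_i=m_i(B)$ and $r_i=m_{i+1}/m_i$. By (2), each $r_i$ lies in $[\gamma,1]$. By the Cauchy–Schwarz inequality, the sequence $r_i$ is nondecreasing. Hence

$$\prod_{l=0}^{k-1}\frac{r_{2l}}{r_{2l+1}}\ge\frac{r_0}{r_{2k-1}}\ge\gamma.$$

One of the $k$ factors is at least $\gamma^{1/k}$. For the corresponding $l$,

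$$m_{2l+1}\ge\gamma^{1/(2k)}\sqrt{m_{2l}\,m_{2l+2}}.\tag{11}$$

Let $\mathbf e$ be $\sqrt2$ times the last coordinate vector of $\mathbb R^{d+1}$, so that $\langle\mathbf e,\bar{\mathbf x}\rangle=1$. Define

$$\mathbf p=\frac{\mathbf w^{\otimes l}\otimes\mathbf e^{\otimes(k-l)}}{\sqrt{m_{2l}}},\qquad
\mathbf q=\frac{\mathbf w^{\otimes(l+1)}\otimes\mathbf e^{\otimes(k-l-1)}}{\sqrt{m_{2l+2}}}.$$

Both $m_{2l}$ and $m_{2l+2}$ are at least $\gamma^{2k}/2$. Thus $\|\mathbf p\|^2$ and $\|\mathbf q\|^2$ are at most $2^{k+1}\gamma^{-2k}$, and

$$2\lambda\big(\|\mathbf p+\mathbf q\|^2+\|\mathbf p-\mathbf q\|^2\big)\le2^{k+4}\gamma^{-2k}\lambda=\beta/2.\tag{12}$$

Next, $\langle\mathbf p\pm y\mathbf q,\phi\rangle^2=u\pm v$, where

$$u=\frac{s^{2l}}{m_{2l}}+\frac{s^{2l+2}}{m_{2l+2}},\qquad v=\frac{2y\,s^{2l+1}}{\sqrt{m_{2l}\,m_{2l+2}}}.$$

Evaluate (10) on the vector $\mathbf p+\sigma\mathbf q$ and add the inequalities for $\sigma=\pm1$. With (12), this gives

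$$\mathbb E[1_{B'}(u+v)]\le(1+\beta/4)\big(\mathbb E[1_B(u-v)]+\beta/2\big).$$

By definition, $\mathbb E[1_Bu]=2$. By (2), $\mathbb E[1_{B'}v]\ge0$. By (2) and (11), $\mathbb E[1_Bv]\ge2\beta$. Consequently,

$$\frac{m_{2l}(B')}{m_{2l}}+\frac{m_{2l+2}(B')}{m_{2l+2}}=\mathbb E[1_{B'}u]\le(1+\beta/4)(2-3\beta/2)\le2-\beta.$$

The product of these two ratios is at most $(1-\beta/2)^2\le e^{-\beta}$. No other factor of $\Psi$ increases, because $B'\subseteq B$. ∎

**Theorem 2.** *Under (2), Algorithm 1 returns a function with edge at least $\alpha$, using $LJ+1$ rounds with tolerance $\tau_0$.*

*Proof.* Suppose that every candidate has edge at most $2\alpha$. By Theorem 1, the $2L$ filters discard total mass at most $6\rho LJ=1/2$. So the current set always has mass at least $1/2$.

In each phase, the new set $B'$ is contained in the outputs of both filters. Hence (6) implies (10), and Lemma 4 applies. Initially $\Psi\le1$, so the final set satisfies

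$$\Psi\le e^{-\beta L}<\gamma^{(k+1)^2}.$$

On the other hand, this set has mass at least $1/2$ and $|s|\ge\gamma$. Since $\gamma\le1/2$,

$$\Psi\ge2^{-(k+1)}\gamma^{k(k+1)}\ge\gamma^{(k+1)^2}.$$

This is a contradiction, so some candidate has edge above $2\alpha$. An edge is the difference of two centroids and is estimated within $2\tau_0$. The selected candidate therefore has edge at least $2\alpha-4\tau_0\ge\alpha$. ∎

To state the costs, put

$$\Lambda_k=\gamma^{-4/k}\,k^9\ln^3(d+1)\ln^3(1/\gamma).$$

Table 1 gives $LJ=O(k^3\beta^{-2}\ln(d+1)\ln(1/\gamma))$ and $\alpha=\beta/(768LJ)$. Therefore, with absolute implied constants,

$$\alpha^{-2}(LJ+2)=O(b^{-8}\Lambda_k),\qquad1/\tau_0\le b^{-4}\gamma^{-O(k)}\ln(d+1).\tag{13}$$

### 4.3 Performance Bound

We now apply exponential reweighting [22]. As in [23], we freeze an input once its score is large, which keeps the weights bounded.

**Theorem 3.** *Let $\pi$ be a measure of total mass at most one under which $y\langle\mathbf w,\bar{\mathbf x}\rangle\ge\gamma$ almost everywhere, for some $\|\mathbf w\|\le1$. Take $b=1$ in Table 1, and let $\xi\in(0,1/2]$. In $O(\Lambda_k\ln(1/\xi))$ rounds with tolerance $\xi^2\tau_0/6$, one can find a function $F$ with $\pi\{yF(\mathbf x)\le0\}\le4\xi$.*

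*Proof.* Start from $F_0=0$. At stage $t$, define

$$O_t=\{\mathbf x:|F_t(\mathbf x)|<\ln(1/\xi)\},\qquad Z_t=\int1_{O_t}e^{-yF_t}\,d\pi.$$

The weight $\omega_t=\xi1_{O_t}e^{-yF_t}$ lies in $[0,1]$ and has integral $\xi Z_t$. One round estimates $Z_t$ within $\xi$. If the estimate is at most $2\xi$, we stop and output $F_t$.

Otherwise $\int\omega_t\,d\pi\ge\xi^2$. The distribution proportional to $\omega_t\pi$ satisfies (2) with $b=1$. By Lemma 2 and Theorem 2, we obtain a function $h$ with edge at least $\alpha$ under this distribution. Set

$$F_{t+1}=F_t+\tfrac\alpha2\,1_{O_t}h.$$

Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,

$$\int1_{O_t}e^{-yF_{t+1}}\,d\pi\le(1-\alpha^2/4)Z_t.\tag{14}$$

The score is unchanged outside $O_t$, so $O_{t+1}\subseteq O_t$ and $Z_{t+1}\le(1-\alpha^2/4)Z_t$. The procedure therefore stops after at most $\lceil4\alpha^{-2}\ln(1/\xi)\rceil$ updates. Each update takes $LJ+2$ rounds, and (13) gives the round bound.

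At termination, $Z_t\le3\xi$. Every mistake inside $O_t$ has $e^{-yF_t}\ge1$, so these mistakes have mass at most $3\xi$. By (14), the total $\int e^{-yF_t}d\pi$ never increases and is thus at most one. Every mistake outside $O_t$ has $e^{-yF_t}\ge1/\xi$, so those mistakes have mass at most $\xi$. ∎

## 5 Extension to Multi-Class Situations

The estimator (1) isolates each clean class, whatever the other classes contribute to the observed labels. We can therefore treat all pairs of classes in the same rounds and combine the results by the standard one-versus-one rule.

**Algorithm 2** CWF for $C$ classes.

1. Set $\xi=\varepsilon/(2C^2)$ and $b=1$.
2. For all pairs $c<j$ in parallel, run the procedure of Theorem 3 with class $c$ as $+1$ and class $j$ as $-1$. Answer each round by (1) on a fresh batch of noisy examples.
3. Call the resulting function $F_{cj}$, and put $F_{jc}=-F_{cj}$.
4. On input $\mathbf x$, predict the class $c$ with $F_{cj}(\mathbf x)>0$ for all $j\ne c$. If there is none, predict class 1.

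**Theorem 4 (Main theorem).** *Suppose that Assumptions 1 and 2 hold. Let $k\ge1$ be an integer and let $\varepsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 2 returns a classifier $f$ with $\mathbb P(f(X)\ne Y)\le\varepsilon$. It uses*

$$R=O\Big(\gamma^{-4/k}\,k^9\ln^3(d+1)\,\ln^3(1/\gamma)\,\ln(C/\varepsilon)\Big)$$

*rounds,*

$$n=\Gamma^2\gamma^{-O(k)}\operatorname{poly}\big(C/\varepsilon,\ln(d+1),\ln(1/\delta)\big)$$

*noisy examples, and $(d+1)^{O(k)}\operatorname{poly}(n)$ operations on real numbers. In particular:*

*(a) For each fixed $\kappa>0$, the choice $k=\lceil5/\kappa\rceil$ gives $R=O_\kappa(\gamma^{-\kappa}\ln^3(d+1)\ln(C/\varepsilon))$, with polynomial sample size and work.*

*(b) The choice $k=\lceil\log_2(1/\gamma)\rceil$ gives $R=O(\ln^{12}(1/\gamma)\ln^3(d+1)\ln(C/\varepsilon))$, with quasi-polynomial sample size and work.*

*Proof.* For a pair $c<j$, let $\pi$ be the law of $(X,Y)$ restricted to these two classes, without normalization. Its two centroids are $\mu_c$ and $\mu_j$, and it satisfies the hypothesis of Theorem 3.

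Suppose first that all estimates are within $\tau=\xi^2\tau_0/6$. Then each pair finishes within $R$ rounds and errs on mass at most $4\xi$. An example is classified correctly if every comparison involving its clean class is correct. The total error is therefore at most $\binom C2\cdot4\xi\le\varepsilon$.

The algorithm requests $Q=O(C^2LJR)$ centroids. Each request is independent of the fresh batch that answers it. By Lemma 1 and a union bound, batches of size $O(\Gamma^2\tau^{-2}\ln(Q/\delta))$ make all estimates accurate with probability at least $1-\delta$. We abort a run that exceeds $R$ rounds or meets an undefined operation, which can happen only if some estimate is inaccurate. Multiplying the batch size by $R$ and using (13) gives the bound on $n$.

Each round involves averages, products and inverses of $D\times D$ matrices, together with evaluations of (4) and (5) on the examples. This gives the bound on the work.

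Part (a) follows from $\ln^3(1/\gamma)=O_\kappa(\gamma^{-\kappa/5})$. In part (b), $\gamma^{-4/k}\le16$. ∎

## 6 Further Consequences

### 6.1 Parallel and Private Learning

The following statements include the noise-free case $\boldsymbol\eta=I$. Parallel time is measured with unit-cost operations on real numbers, including comparisons and exponentials.

**Corollary 1.** *Under the assumptions of Theorem 4, put*
$$W=\big((d+1)/\gamma\big)^{O(k)}\operatorname{poly}\big(C/\varepsilon,\Gamma,\ln(1/\delta)\big).$$
*The guarantee of Theorem 4 is achieved by each of the following:*

1. *A parallel algorithm with work $W$ and time $O(R\log^2W)$.*
2. *An algorithm that makes $W$ scalar statistical queries of tolerance $1/W$ in $R$ rounds.*
3. *For any $\varepsilon_{\rm priv}\in(0,1]$, an $\varepsilon_{\rm priv}$-locally differentially private protocol with $R$ rounds and $W/\varepsilon_{\rm priv}^2$ users, each contacted once. No public data are needed.*

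*Proof.* For item 1, draw all batches at the start. For each example and each pair of classes, store the current score, the membership bits of the filtered sets, and the values of the candidates. Update these in every round. Averages, maxima and quadratic forms take parallel time $O(\log W)$. Matrix powers take $O(\log^2W)$ by repeated squaring, and so do inverses by Csanky's algorithm [24].

For item 2, query each coordinate of $(\boldsymbol\eta^{-1})_{\tilde y,c}\Phi(\mathbf x)/\Gamma$. There are at most $D^2$ coordinates, each in $[-1,1]$, so tolerance $\tau/(D\Gamma)$ suffices.

For item 3, we use the simulation of [25]. Each scalar query goes to a fresh group of users, who report its value plus Laplace noise of scale $2/\varepsilon_{\rm priv}$. A group of $O(\ln(1/\delta')/(\varepsilon_{\rm priv}\tau')^2)$ users gives tolerance $\tau'$ with failure probability $\delta'$. All groups in a round respond simultaneously, and a union bound over the queries finishes the proof. ∎

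This answers the question of [13] for large-margin classification in the following sense. One round needs exponentially many users. Polylogarithmically many rounds need only quasi-polynomially many. With polynomially many users, the exponent of $1/\gamma$ in the number of rounds can be any positive constant.

There is no conflict with the lower bounds for parallel boosting [7], [10]. They treat the weak learner as a black box, whereas Theorem 2 uses the linear structure to enlarge its edge.

### 6.2 Instance-Dependent Noise

When the flip rate depends on the input, the clean centroids are unavailable. CWF can still be run on the centroids of the observed classes. It attains the usual guarantee for this noise model [26]. The boosting step below follows the idea in [27] of withholding confident inputs and correcting overconfidence.

**Theorem 5.** *Let $Y\in\{\pm1\}$ satisfy Assumption 1. Suppose that $\mathbb P(\widetilde Y\ne Y\mid X)\le\bar\eta<1/2$, where only $\bar\eta$ is known. For $0<\varepsilon<1/2-\bar\eta$ and every integer $k\ge1$, one can find $f$ with $\mathbb P(f(X)\ne\widetilde Y)\le\bar\eta+\varepsilon$. This takes $O(\varepsilon^{-12}\Lambda_k)$ rounds of observed-class centroids, with tolerance $\varepsilon^6\gamma^{O(k)}/\ln(d+1)$.*

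*Proof.* Put $\theta=1-2\bar\eta$ and $\zeta=\varepsilon/4$, so that $\theta>8\zeta$. Take $b=\zeta$ in Table 1, use tolerance $\zeta^2\tau_0/6$, and let $\Delta=\alpha\zeta^2$.

We maintain a function $g$ with $|g|\le\theta-\zeta$, starting from $g=0$. Let $O=\{|g|\le\theta-2\zeta\}$. One round estimates

$$p=\mathbb P(X\in O),\qquad r=\mathbb E\big[1_{O^c}(\widetilde Y-g)\operatorname{sgn}g\big]$$

within $\zeta/2$. There are three cases.

*Case 1: $\hat r<-3\zeta/2$.* Set $u=-1_{O^c}\operatorname{sgn}g$. Then $\mathbb E[(\widetilde Y-g)u]\ge\zeta\ge\Delta$.

*Case 2: $\hat r\ge-3\zeta/2$ and $\hat p>3\zeta/2$.* Reweight by $\omega=1_O(1-\tilde yg)/2$, whose integral is at least $p\zeta\ge\zeta^2$. Let $a(\mathbf x)=\mathbb E[\widetilde Y\mid\mathbf x]$, and let $s$ be the separator from Assumption 1. Then $a\operatorname{sgn}s\ge\theta$. Under the reweighted distribution, the conditional mean of $\widetilde Y\operatorname{sgn}s$ is

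$$\frac{(a-g)\operatorname{sgn}s}{1-ag}\ge\frac{2\zeta}2=\zeta.$$

So (2) holds, and Lemma 2 and Theorem 2 give a function $h$ with edge at least $\alpha$. Set $u=1_Oh$. Then $\mathbb E[(\widetilde Y-g)u]=2\mathbb E[\omega\widetilde Yh]\ge\Delta$.

In both cases, replace $g$ by $g+\Delta u$. This preserves $|g|\le\theta-\zeta$ and decreases $\mathbb E(\widetilde Y-g)^2$ by at least $\Delta^2$. That quantity starts at one, so there are at most $\Delta^{-2}$ updates. The bounds on rounds and tolerance now follow from (13).

*Case 3: neither condition holds.* Then $p\le2\zeta$ and $r\ge-2\zeta$. Output $f=\operatorname{sgn}g$, breaking ties arbitrarily. We have

$$\mathbb E[\widetilde Yf]\ge(\theta-2\zeta)(1-p)+r-p\ge\theta-8\zeta.$$

The error is therefore at most $(1-\theta+8\zeta)/2=\bar\eta+\varepsilon$. ∎

## 7 Conclusion and Future Work

We proposed CWF, which trims each class against a fixed copy of the other. For margin-separated classes and a known invertible flip matrix, it reduces the dependence of the number of rounds on the margin to $\gamma^{-\kappa}$, for any fixed $\kappa>0$, at polynomial cost. The result is theoretical. The polynomials involved are large, and we make no claim of practical efficiency.

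Two problems remain open: 1) we have no lower bound matching Theorem 4, so polylogarithmically many rounds may be possible with polynomial resources; and 2) we do not know whether the dependence on $1/\varepsilon$ in Theorem 5 can be made logarithmic.
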